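# On Connecting Orbits in Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the replicator flow of a symmetric matrix, each point of the standard simplex comes from a stationary point and tends to a stationary point. We ask which pairs occur. For every symmetric matrix, each strict local minimizer of the quadratic form is joined to each strict local maximizer. If no principal minor vanishes, then every backward limit of an interior trajectory is joined to every forward limit of an interior trajectory. For two hyperbolic stationary points, a sign test decides whether they are joined within a given face. If they are, the connection is transversal in that face, and the connecting orbits fill a single cell of explicit dimension. The sign test for existence also holds for hyperbolic equilibria of symmetric Lotka–Volterra systems, without any definiteness assumption. As an application, the flow of the regularized Motzkin–Straus program of any graph cuts the simplex, up to a null set, into open cells, one for each pair of a maximal independent set and a maximal clique.

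**Key words:** Heteroclinic orbit, Invasion graph, Maximum clique, Quadratic programming, Replicator dynamics

## 1. Introduction

Let $A$ be a symmetric $n\times n$ matrix, $\mathcal V=\{1,\dots,n\}$ and $\mathbf e=[1,\dots,1]'$. The standard quadratic optimization problem (QP) of Bomze [6] is

$$f(x)=x'Ax\to\max!\qquad\text{subject to } x\in\Delta=\{x\in\mathbb R^n_+:\mathbf e'x=1\}.\tag{1.1}$$

Local solutions are sought in [6] by following the replicator flow, or selection equation,

$$\dot x_i=x_i\,r_i(x),\qquad r_i(x)=(Ax)_i-x'Ax,\tag{1.2}$$

or by its discrete version

$$x_i\mapsto x_i\,(Ax)_i/x'Ax.\tag{1.3}$$

Reversing time in (1.2) amounts to replacing $A$ with $-A$. So the "negative fitness" used for escape steps in [6] describes the past of a trajectory. Every trajectory $x(t)$ has limits $\alpha(x)$ as $t\to-\infty$ and $\omega(x)$ as $t\to+\infty$, and both are stationary [1, 14].

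For the regularized adjacency matrix of a graph, it is observed in [6, Section 5] that the local maximizers represent the maximal cliques and the local minimizers represent the maximal independent sets. A typical trajectory therefore turns an independent set into a clique. *Which independent sets are turned into which cliques?* More generally, what does $\alpha(x)$ tell us about $\omega(x)$?

For gradient flows in general, such questions depend on global geometry. Already on a line, a minimizer is joined only to the adjacent maximizers. We show that (1.2) behaves differently: under the nondegeneracy assumption of [6, Theorem 3], the past of an interior trajectory places no restriction on its future limit.

Section 2 fixes notation and reviews earlier work. Section 3 develops the main tool, an entropy inequality which turns approximate trajectories into exact ones. Section 4 uses it to construct connections, and to determine the set of all connections between two hyperbolic stationary points. Section 5 treats the flow associated with QPs on the positive orthant. Section 6 returns to graphs, where the hyperbolicity assumption always holds.

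## 2. Stationary points and invasion rates

For nonempty $F\subseteq\mathcal V$, let $\Delta_F^\circ$ be the set of points of $\Delta$ with support $F$, and put $\Delta^\circ=\Delta^\circ_{\mathcal V}$. Each $\Delta_F^\circ$ is invariant under (1.2), and trajectories in $\Delta^\circ$ are called *interior*. We study the sets

$$M_F(p,q)=\{x\in\Delta_F^\circ:\alpha(x)=p,\ \omega(x)=q\},\qquad M(p,q)=M_{\mathcal V}(p,q).$$

Two standard facts will be used [6, Section 3]. First, $f$ increases strictly along nonconstant trajectories. Second, strict local maximizers are asymptotically stable.

Put $E_F=\{v\in\mathbb R^n:\mathbf e'v=0,\ v_i=0\text{ for }i\notin F\}$ and $E=E_{\mathcal V}$. Let $\nu_+(F)$ and $\nu_-(F)$ be the numbers of positive and negative squares of the form $v'Av$ on $E_F$. Call $F$ *nondegenerate* if this form is nondegenerate.

Let $q$ be stationary with support $S$. The Jacobian of (1.2) at $q$ leaves $E_S$ invariant, and there it represents $v'Av$ with respect to the inner product $\sum_{i\in S}v_iw_i/q_i$. Its remaining eigenvalues on $E$ are the *invasion rates* $r_i(q)$, $i\notin S$. Hence $q$ is hyperbolic if and only if $S$ is nondegenerate and $r_i(q)\ne0$ for all $i\notin S$.

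**LEMMA 1.** *Let $q$ be stationary with support $S$.*

*(a) If $q$ is hyperbolic, then it is the forward limit of an interior trajectory if and only if $r_i(q)<0$ for all $i\notin S$.*

*(b) If no principal minor of $A$ vanishes, $K\supseteq S$, and $r_i(q)=0$ for all $i\in K$, then $K$ is nondegenerate.*

*Proof.* (a) Along such a trajectory, $\frac d{dt}\log x_i\to r_i(q)$, which excludes $r_i(q)>0$. Conversely, if all invasion rates are negative, the stable subspace maps onto $E/E_S$. It therefore contains a vector whose coordinates outside $S$ are positive, and so the stable manifold meets $\Delta^\circ$.

(b) Suppose $v\in E_K$ and $(Av)_i=\beta$ for all $i\in K$. Then $\beta=q'Av=v'Aq=f(q)\,\mathbf e'v=0$. Since the principal submatrix $A_{KK}$ is nonsingular, $v=0$. □

For $n=3$, phase portraits of replicator equations were classified by Zeeman [17] and Bomze [4]. In higher dimensions, the closest work concerns ecological models. Hofbauer and Schreiber [12] define the *invasion graph*. It has an edge from $p$ to $q\neq p$ if every species present in $q$ but not in $p$ has a positive rate at $p$, and every species present in $p$ but not in $q$ has a negative rate at $q$. When invasion rates do not vanish, every connection gives an edge.

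Almaraz et al. [2] proved the converse for Lotka–Volterra systems with a Volterra–Lyapunov stable matrix. Bortolan et al. [8] treat nonhyperbolic equilibria in the same class. The proof in [2] uses the fact that every face then has a globally attracting equilibrium. A symmetric matrix belongs to this class only if it is negative definite, so these results do not reach nonconcave QPs. I know of no earlier determination of the connections for indefinite symmetric matrices in arbitrary dimension.

## 3. From approximate to exact trajectories

Put $\sigma(u)_i=\exp u_i/\sum_j\exp u_j$. The interior trajectories are precisely the curves $x=\sigma(u)$ with $\dot u=A\sigma(u)$. Let

$$D(y\|x)=\sum_i y_i\log(y_i/x_i)\in[0,\infty]$$

be the relative entropy. It is lower semicontinuous, and $D(y\|x)\ge\frac12\|y-x\|_1^2$ by Pinsker's inequality. For $x=\sigma(u)$, $y\in\Delta$ and $w\in\mathbb R^n$, expansion gives the three-point identity (cf. [10])

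$$(u-w)'(x-y)=D(y\|x)+D(x\|\sigma(w))-D(y\|\sigma(w)).\tag{3.4}$$

A *guide* on an interval is a pair $(y,w)$, where $y(t)\in\Delta$ is piecewise continuous and $w(t)\in\mathbb R^n$ is absolutely continuous with $\dot w=Ay$. Its *defect* is

$$g(t)=D\big(y(t)\|\sigma(w(t))\big).$$

Thus interior trajectories are the guides with zero defect.

Measuring error by an integrated duality gap goes back to Brezis and Ekeland [9]. The boundary conditions below follow Minty's parametrization of monotone sets [15]. Indefinite quadratic forms serve as Lyapunov functions for pairs of orbits in, e.g., [13].

**PROPOSITION 2.** *For every guide on a compact interval $[t_0,t_1]$ there is an interior trajectory $x$ with*

$$\int_{t_0}^{t_1}D(y(t)\|x(t))\,dt\le\int_{t_0}^{t_1}g(t)\,dt.\tag{3.5}$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ with positive eigenvalues. Then $v'Av\ge0$ on the range of $\Pi$, and $v'Av\le0$ on its kernel. For $a$ in the range of $\Pi$, solve

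$$\dot v=\sigma(w+Av)-y,\qquad v(t_0)=a.$$

The right-hand side is bounded and Lipschitz in $v$. Hence

$$a\mapsto a-\Pi v(t_1)=-\Pi\int_{t_0}^{t_1}\dot v\,dt$$

is a continuous map of the range of $\Pi$ into a bounded subset of itself. By Brouwer's theorem it has a fixed point. For this choice of $a$ we have $\Pi v(t_1)=0$, and therefore

$$v(t_1)'Av(t_1)\le0\le v(t_0)'Av(t_0).$$

Put $u=w+Av$ and $x=\sigma(u)$. Then $\dot u=Ay+A(x-y)=Ax$, so $x$ is an interior trajectory. By symmetry of $A$ and (3.4),

$$\frac d{dt}\,\tfrac12v'Av=(u-w)'(x-y)\ge D(y\|x)-g.$$

Integration yields (3.5). □

Inequality (3.5) contains no constant depending on the length of the interval. This permits passage to infinite intervals.

**LEMMA 3.** *Let $y:\mathbb R\to\Delta$ be piecewise continuous, with $y(t)\in\Delta^\circ$ for $t<0$ and $y(t)\to p$ as $t\to-\infty$. Let compact intervals $I_k$ increase to $I$, where $I=\mathbb R$ or $I=(-\infty,\tau]$ with $\tau\ge0$. Suppose that trajectories $x^k$ satisfy $\int_{I_k}D(y\|x^k)\,dt\le\Gamma<\infty$.*

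*Then a subsequence of $x^k(0)$ converges to a point $x\in\Delta^\circ$ with $\alpha(x)=p$ and $\int_ID(y\|x(t))\,dt\le\Gamma$. If $I=\mathbb R$ and $y(t)\to q$ as $t\to+\infty$, then also $\omega(x)=q$.*

*Proof.* Pass to a subsequence with $x^k(0)\to x\in\Delta$. Then $x^k(t)\to x(t)$ for each $t$, and Fatou's lemma gives the integral bound. In particular, $D(y(t)\|x(t))$ is finite for some $t<0$, so the trajectory is interior. By Pinsker's inequality, $\|y(t)-x(t)\|_1^2$ is integrable over $I$, which identifies the limits. □

It remains to construct guides with small defect.

**LEMMA 4.** *Let $x^+=\sigma(u^+)$ be an interior trajectory, and let $K\neq\emptyset$ be nondegenerate with $\int_0^\infty x_j^+dt=\infty$ for all $j\in K$. For every $w_0\in\mathbb R^n$ there are a constant $\kappa$ and a guide on $[0,\infty)$ with $w(0)=w_0$ such that, for all large $t$,*

$$y(t)=x^+(t)\qquad\text{and}\qquad g(t)\le\kappa\sum_{j\notin K}x^+_j(t).\tag{3.6}$$

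*Proof.* By nondegeneracy, there are $h\in E_K$ and $\beta\in\mathbb R$ such that

$$c=w_0-u^+(0)+Ah-\beta\mathbf e$$

vanishes on $K$. Choose $\tau>0$ so large that $\mu_j=\int_0^\tau x_j^+dt\ge|h_j|$ for all $j$. This is possible because $h$ vanishes outside $K$.

If $h=0$, take $y=x^+$. Otherwise, let $\bar h$ be the positive part of $h$, and put on $[0,\tau]$

$$\lambda_j(t)=\frac{\max\{-h_j,0\}}{\mu_j}\,x_j^+(t),\qquad y=x^+-\lambda+\frac{\mathbf e'\lambda}{\mathbf e'\bar h}\,\bar h .$$

Then $y(t)\in\Delta$ and $\int_0^\tau(y-x^+)\,dt=h$. Put $y=x^+$ after time $\tau$.

For $t>\tau$ we now have $w(t)=u^+(t)+c+\beta\mathbf e$. Hence

$$g=\log\Big(\sum_jx_j^+\exp c_j\Big)-c'x^+\le\sum_jx_j^+(\exp c_j-1-c_j).$$

The terms with $j\in K$ vanish, which proves (3.6). □

## 4. The connections of a standard QP

**THEOREM 5.** *Let $A$ be symmetric, and let $p=\alpha(x^-)$ and $q=\omega(x^+)$ for some $x^-,x^+\in\Delta^\circ$. Then $M(p,q)\neq\emptyset$ in each of the following cases:*

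*(a) no principal minor of $A$ vanishes;*

*(b) $q$ is hyperbolic;*

*(c) $q$ is a strict local maximizer.*

*Proof.* Let $S$ be the support of $q$. On $(-\infty,0]$, use the trajectory of $x^-$ as a guide, with zero defect. We continue it by means of Lemma 4, with a suitable set $K$.

In cases (a) and (b), put

$$K=\Big\{j:\int_0^\infty x_j^+(t)\,dt=\infty\Big\}\supseteq S.$$

As in Lemma 1, all $r_j(q)\le0$. If $r_j(q)<0$, then $x_j^+(t)$ decays exponentially. So $r_j(q)=0$ on $K$. In case (a), $K$ is nondegenerate by Lemma 1(b). In case (b), $K=S$, which is nondegenerate as well.

Lemma 4 now gives a guide on $\mathbb R$ with limits $p$ and $q$. Its defect is integrable by (3.6) and the definition of $K$. Apply Proposition 2 on $[-k,k]$, and then Lemma 3.

In case (c), the identity $f(q+v)=f(q)+v'Av$ for $v\in E_S$ shows that $A$ is negative definite on $E_S$. So we may take $K=S$, and then $g(t)\to0$ as $t\to\infty$. Fix $\tau>0$, and apply Proposition 2 on $[-k,\tau]$ and Lemma 3. We obtain an interior trajectory with $\alpha(x)=p$ and

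$$\int_0^\tau D(y\|x)\,dt\le\int_0^\tau g\,dt=o(\tau)\qquad(\tau\to\infty).$$

At some time $t\in[\tau/2,\tau]$ we thus have $D(y(t)\|x(t))=o(1)$ and $y(t)=q+o(1)$. For large $\tau$, the point $x(t)$ lies in the basin of the asymptotically stable point $q$. □

By time reversal, it also suffices that $p$ be hyperbolic or a strict local minimizer. For optimization, Theorem 5 means that all strict local solutions, including any strict global one, can be reached from arbitrarily near a single local minimizer.

**COROLLARY 6.** *Let $A$ be any symmetric matrix, $n\ge2$. Let $p$ be a local minimizer and $q$ a strict local maximizer of $f$ on $\Delta$, and let $U$ be a neighbourhood of $p$ in $\Delta$.*

*(a) If $p$ is strict, then $M(p,q)$ is nonempty and open.*

*(b) In any case, $U$ contains a nonempty open set on which $\omega(x)=q$.*

*(c) For all sufficiently large $\gamma$, iteration (1.3) with the matrix $A+\gamma\mathbf{ee}'$ converges to $q$ from a nonempty open subset of $U$.*

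*Proof.* (a) The basin of $q$ and the backward basin of $p$ are open and nonempty. So both meet $\Delta^\circ$, and Theorem 5(c) applies.

(b) We use the classical Lyapunov function for neutral stability [16]. For $x$ near $p$, the point $2x-p$ lies in $\Delta$, and

$$\frac d{dt}D(p\|x)=(x-p)'Ax=\tfrac14\big[f(2x-p)-f(p)\big]\ge0.$$

Hence interior points close enough to $p$ have their backward limits in the interior of $U$. By Theorem 5(c), such a limit is joined to $q$ by a trajectory, which must meet the interior of $U$. The basin of $q$ is open.

(c) Choose a small $\varepsilon>0$ such that $q$ is the only stationary point, and the only maximizer of $f$, within distance $2\varepsilon$ of $q$. Let $\eta$ be the maximum of $f$ on $\{x\in\Delta:\varepsilon\le|x-q|\le2\varepsilon\}$, and put

$$U_q=\{x\in\Delta:|x-q|<\varepsilon,\ f(x)>\eta\}.$$

The iteration reads $x_i\mapsto x_i+x_ir_i(x)/(\gamma+f(x))$. For large $\gamma$ its steps are shorter than $\varepsilon$, it does not decrease $f$, and its orbits converge to stationary points [14]. So orbits which enter $U_q$ stay there and converge to $q$.

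Take $x$ from the open set in (b), and a time $t$ with $x(t)\in U_q$. By convergence of Euler's method, the $\lfloor\gamma t\rfloor$-th iterate of $x$ lies in $U_q$ for large $\gamma$. By continuity, the same holds for starting points near $x$. □

For hyperbolic stationary points we can describe all connections at once. The transversality statement resembles the theorems of Henry [11] and Angenent [3] for scalar parabolic equations, although the mechanism is different.

**THEOREM 7.** *Let $A$ be symmetric, and let $p$ and $q$ be hyperbolic stationary points with supports $T$ and $S$. Then $M_F(p,q)\ne\emptyset$ if and only if $F\supseteq S\cup T$ and*

$$r_i(p)>0\ \text{ for all } i\in F\setminus T,\qquad r_i(q)<0\ \text{ for all } i\in F\setminus S.\tag{4.7}$$

*In this case, the unstable manifold of $p$ and the stable manifold of $q$ intersect transversally within $\Delta_F^\circ$, and $M_F(p,q)$ is $C^1$-diffeomorphic to $\mathbb R^d$, where*

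$$d=|F|-1-\nu_-(T)-\nu_+(S).\tag{4.8}$$

*Proof.* Clearly $F\supseteq S\cup T$ is necessary. Restriction to a face preserves hyperbolicity, so assume $F=\mathcal V$. The first assertion follows from Lemma 1(a), its time reversal, and Theorem 5(b).

Now assume (4.7), and write $M=M(p,q)$. Let $W^u$ and $W^s$ be the parts in $\Delta^\circ$ of the unstable manifold of $p$ and the stable manifold of $q$. Their codimensions are $\nu_-(T)$ and $\nu_+(S)$.

Crossing a fixed small shell around $q$ raises $f$ by a fixed positive amount. So points of $W^s$ sufficiently near $q$ never cross this shell, and they lie in the local stable manifold. It follows that $W^s$ is embedded. By the stable manifold theorem, its trajectories tend to $q$, and its tangent vectors tend to zero under the linearized flow, exponentially and locally uniformly. The same holds for $W^u$ in backward time.

*Step 1: a quadratic space.* Let $P$ be the orthogonal projection onto $E$, and put $B=PAP$. On $E\times E$ consider

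$$Q(a,m)=2a'm+m'Bm.$$

Writing $Q=2(a+\frac12Bm)'m$ shows that $Q$ is nondegenerate with $n-1$ positive squares. The subspaces

$$L_1=\{(0,h):h\in E_S\},\qquad L_2=\{(-Bh,h):h\in E_T\}$$

are $Q$-orthogonal, and $Q$ restricts to them as $h'Ah$ and $-h'Ah$, respectively. Both restrictions are nondegenerate. The $Q$-orthogonal complement of $L_1+L_2$ is

$$L=\{(a,m):a\perp E_T,\ a+Bm\perp E_S\}.$$

So $Q$ is nondegenerate on $L$ with exactly $d$ positive squares. Choose a $Q$-orthogonal splitting $L=L_+\oplus L_-$ into a positive and a negative definite part, and let $\pi$ be the projection onto $L_+$. Then $\dim L_+=d$, and $Q(\pi\lambda)\ge Q(\lambda)$ for all $\lambda\in L$.

*Step 2: asymptotic data.* Put $\ell(x)=P\log x$, with the logarithm taken coordinatewise. Along interior trajectories, $\frac d{dt}\ell(x)=PAx$.

Fix $\hat x\in M$. For $x\in M$, the difference $x(t)-\hat x(t)$ decays exponentially in both directions, and $\delta(t)=\ell(x(t))-\ell(\hat x(t))$ satisfies $\dot\delta=B(x-\hat x)$. Hence we can define

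$$\Phi(x)=(a,m),\qquad a=\delta(-\infty),\qquad m=\int_{\mathbb R}\big(x(t)-\hat x(t)\big)\,dt,$$

and then $\delta(+\infty)=a+Bm$. The ratio $x_i(t)/\hat x_i(t)$ tends to $1$ as $t\to-\infty$ if $i\in T$, and as $t\to+\infty$ if $i\in S$. Thus $\Phi(x)\in L$.

For $x,\tilde x\in M$, now write $(a,m)=\Phi(x)-\Phi(\tilde x)$ and $m(t)=\int_{-\infty}^t(x-\tilde x)$. Then $\ell(x(t))-\ell(\tilde x(t))=a+Bm(t)$, so that

$$\frac d{dt}Q(a,m(t))=2(\log x-\log\tilde x)'(x-\tilde x).$$

Since $Q(a,0)=0$, integration gives

$$Q\big(\Phi(x)-\Phi(\tilde x)\big)=2\int_{\mathbb R}\big[D(x\|\tilde x)+D(\tilde x\|x)\big]\,dt.\tag{4.9}$$

This is positive for $x\neq\tilde x$. Hence $\pi\Phi$ is injective.

*Step 3: transversality.* Let $N$ be the intersection of the tangent spaces of $W^u$ and $W^s$ at $x\in M$. Then $\dim N\ge d$, with equality exactly if the intersection is transversal.

For $\xi\in N$, the solution $\xi(t)$ of the variational equation decays exponentially in both directions. The vector $\delta(t)=P[\xi_i(t)/x_i(t)]_i$ satisfies $\dot\delta=B\xi$. Moreover, $\xi_i/x_i\to0$ at $-\infty$ for $i\in T$, and at $+\infty$ for $i\in S$. As in Step 2,

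$$\Phi_x\xi=\Big(\delta(-\infty),\int_{\mathbb R}\xi\,dt\Big)$$

defines a linear map $N\to L$, and

$$Q(\Phi_x\xi)=2\int_{\mathbb R}\sum_i\frac{\xi_i(t)^2}{x_i(t)}\,dt>0\qquad\text{if }\xi\ne0.$$

So $\pi\Phi_x:N\to L_+$ is injective, and $\dim N\le d$. This proves transversality. In particular, $M$ is an embedded manifold of dimension $d$.

*Step 4: the diffeomorphism.* In Step 2 we have $a=\ell(x)-\ell(\hat x)-B\int_{-\infty}^0(x-\hat x)\,dt$. By locally uniform exponential decay, we may differentiate $a$ and $m$ under the integral sign. Hence $\Phi$ is $C^1$ with derivative $\Phi_x$. By Steps 2 and 3, $\pi\Phi$ is a diffeomorphism of $M$ onto an open subset of $L_+$.

Suppose that $\pi\Phi(x^k)$ converges in $L_+$. Since $\Phi(\hat x)=0$, identity (4.9) gives

$$\int_{\mathbb R}D\big(\hat x(t)\|x^k(t)\big)\,dt\le\tfrac12Q\big(\pi\Phi(x^k)\big),$$

and the right-hand side is bounded. By Lemma 3 with $y=\hat x$, a subsequence of $x^k$ converges in $M$. So the image of $\pi\Phi$ is also closed, and it equals $L_+$. □

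Taking $F=S\cup T$, we see that two distinct hyperbolic stationary points are joined exactly if they form an edge of the invasion graph. If $d=1$, the connecting orbit in $\Delta_F^\circ$ is unique. Transversality is asserted only within the face which carries the orbit.

Suppose now that all stationary points are hyperbolic. Then Theorem 7 partitions $\Delta^\circ$ into cells. There is exactly one cell for each pair of a Karush–Kuhn–Tucker (KKT) point of the minimization problem and a KKT point of the maximization problem.

Two examples show the role of the assumptions. Consider

$$A_1=\begin{bmatrix}2&2&1\\2&2&3\\1&3&2\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1&-1\\1&0&-3\\-1&4&0\end{bmatrix}.$$

The matrix $A_1$ is the jamming example of [6, Section 3]. The edge $x_3=0$ consists of stationary points, and on it $f=2$ and $r_3=x_2-x_1$. By the strong unstable and strong stable manifold theorems, $p=[\frac13,\frac23,0]'$ is a backward limit and $q=[\frac23,\frac13,0]'$ is a forward limit of interior trajectories. They are not joined, since $f(p)=f(q)$. So Theorem 5 fails if (a)–(c) are simply dropped.

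For the nonsymmetric matrix $A_2$, the points $p=[\frac12,\frac12,0]'$ and $q=[\frac12,0,\frac12]'$ are hyperbolic. They satisfy (4.7), with $r_3(p)=1$ and $r_2(q)=-\frac12$. For $s=x_1-\frac12$ one computes

$$\dot s=-x_1\big[2s(x_2-x_3)+x_2x_3\big].$$

In $\Delta^\circ$, we have $\dot s<0$ near $p$ if $s\ge0$, and near $q$ if $s\le0$. A trajectory from $p$ to $q$ would therefore have $s<0$ for very negative $t$ and $s>0$ for large $t$. This is impossible, because $\dot s<0$ whenever $s=0$. So symmetry is essential even for $n=3$.

## 5. Connections on the positive orthant

Section 4 of [6] relates standard QPs to QPs on $\mathbb R^n_+$. The analogue of (1.2) for maximizing $2b'z+z'Az$ over the orthant is the Lotka–Volterra system

$$\dot z_i=z_i\,\rho_i(z),\qquad\rho(z)=b+Az.\tag{5.10}$$

This is the setting of [2, 8]. An equilibrium $q$ with support $S$, possibly empty, is hyperbolic if and only if $A_{SS}$ is nonsingular and $\rho_i(q)\ne0$ for all $i\notin S$. We do not assume that the solutions of (5.10) are bounded.

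**THEOREM 8.** *Let $A$ be symmetric and $b\in\mathbb R^n$. Let $p\ne q$ be hyperbolic equilibria of (5.10) in $\mathbb R^n_+$, with supports $T$ and $S$. A solution in $\mathbb R^n_+$ running from $p$ to $q$ exists if and only if*

$$\rho_i(p)>0\ \text{ for all } i\in S\setminus T,\qquad\rho_i(q)<0\ \text{ for all } i\in T\setminus S.$$

*Proof.* Necessity follows as in Lemma 1(a). For sufficiency, assume $\mathcal V=S\cup T$. As in that lemma, there are positive solutions $z^-$ on $(-\infty,0]$ and $z^+$ on $[0,\infty)$ which tend exponentially to $p$ and $q$.

Extend $D$ to the orthant by

$$D(y\|z)=\sum_i\big[y_i\log(y_i/z_i)-y_i+z_i\big].$$

Identity (3.4) then holds with the coordinatewise exponential in place of $\sigma$. Moreover,

$$D(y\|z)\ge\sum_i\big(\sqrt{y_i}-\sqrt{z_i}\big)^2,\qquad D(y\|z)\ge\tfrac12\mathbf e'z-\mathbf e'y.\tag{5.11}$$

The first bound follows from $\log s\le s-1$, and the second from $D(y\|z/2)\ge0$.

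We first construct a guide. Choose $h$ supported on $S$ such that $c=\log z^-(0)-\log z^+(0)+Ah$ vanishes on $S$. Choose $\tau>0$ with $\mu_j=\int_0^\tau z_j^+dt\ge|h_j|$ for all $j$. Put

$$y_j(t)=\begin{cases}z_j^-(t),&t<0,\\ (1+h_j/\mu_j)\,z_j^+(t),&0\le t\le\tau,\\ z_j^+(t),&t>\tau,\end{cases}$$

and let $\dot w=b+Ay$ with $w(0)=\log z^-(0)$. The defect $g=D(y\|\exp w)$ vanishes for $t<0$. For $t>\tau$ it equals $\sum_{j\notin S}z_j^+(\exp c_j-1-c_j)$. Hence $\Gamma=\int_{\mathbb R}g\,dt$ is finite.

Next we truncate the exponential. Put

$$\kappa_0=2\Gamma+2\sup_t\mathbf e'y(t),\qquad\kappa_1=\max_i|b_i|+\kappa_0\max_{i,j}|a_{ij}|,$$

fix $R>\kappa_0\exp\kappa_1$, and let $\sigma_R(u)_i=\min\{\exp u_i,R\}$. This map is bounded and Lipschitz. So the fixed point argument of Proposition 2 applies on $[-k,k]$ for each integer $k\ge1$. It gives a solution $u=w+Av$ of $\dot u=b+Az$, where $z=\sigma_R(u)$, with

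$$\int_{-k}^k(u-w)'(z-y)\,dt\le0.$$

We have $u_i\ge\log z_i$, with strict inequality only where $z_i=R\ge y_i$. Hence

$$(u-w)'(z-y)\ge(\log z-w)'(z-y)\ge D(y\|z)-g,$$

and so $\int_{-k}^kD(y\|z)\,dt\le\Gamma$.

On each unit interval in $[-k,k]$, (5.11) now gives $\int\mathbf e'z\,dt\le\kappa_0$, and consequently $\int|\dot u_i|\,dt\le\kappa_1$. At some point of this interval $\mathbf e'z\le\kappa_0<R$, so that $u_i\le\log\kappa_0$ there. Therefore $u_i\le\log\kappa_0+\kappa_1<\log R$ throughout. The truncation is thus inactive, and $z$ solves (5.10).

These solutions are bounded uniformly in $k$. A subsequence converges locally uniformly to a bounded solution $z$ on $\mathbb R$, with $\int_{\mathbb R}D(y\|z)\,dt\le\Gamma$ by Fatou's lemma. Since $z$ is uniformly continuous, the first bound in (5.11) forces $z(t)\to p$ as $t\to-\infty$ and $z(t)\to q$ as $t\to+\infty$. □

Thus the invasion graph of a symmetric Lotka–Volterra system with hyperbolic equilibria is exactly its graph of heteroclinic connections, however many stable equilibria it has.

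## 6. From maximal independent sets to maximal cliques

Let $\mathcal G$ be a graph on $\mathcal V$ with adjacency matrix $A_{\mathcal G}$, and put $\widehat A_{\mathcal G}=A_{\mathcal G}+\frac12I_n$. Denote by $x^S$ the barycenter of the face with support $S$. By [5] and [6, Section 5], the local maximizers of $x'\widehat A_{\mathcal G}x$ on $\Delta$ are the points $x^S$ with $S$ a maximal clique. The local minimizers are the points $x^T$ with $T$ a maximal independent set. The nonvanishing of the principal minors used below is known [7]; a short parity argument gives it together with hyperbolicity.

**THEOREM 9.** *For every graph $\mathcal G$, all stationary points of (1.2) with $A=\widehat A_{\mathcal G}$ are hyperbolic, so that Theorem 7 describes all connections. For each maximal independent set $T$ and each maximal clique $S$, the set $M(x^T,x^S)$ is open and diffeomorphic to $\mathbb R^{n-1}$. These sets cover $\Delta$ up to a null set.*

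*Proof.* The integer matrix $H=2\widehat A_{\mathcal G}$ is congruent to $I_n$ modulo 2, so its principal minors are odd. Let $q$ be stationary with support $K$. By Lemma 1(b), $K$ is nondegenerate.

We have $f(q)>0$, and $z=q/(2f(q))$ satisfies $H_{KK}z_K=\mathbf e$. So $(\det H_{KK})\,z$ is an integer vector. If $r_j(q)=0$ for some $j\notin K$, then

$$1=(Hz)_j=2(A_{\mathcal G}z)_j.$$

After multiplication by $\det H_{KK}$, this equates an odd integer with an even one. Hence $q$ is hyperbolic.

In particular, there are only finitely many stationary points. By Theorem 7, a nonempty set $M(p,q)$ has dimension $n-1$ exactly if $p$ is a source and $q$ is a sink, that is, a local minimizer and a local maximizer. Every such pair satisfies (4.7) with $F=\mathcal V$. All remaining cells have smaller dimension. □

As an illustration, take the 5-cycle. The maximization problem has eleven KKT points:

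- five barycenters of edges, with $\nu_+=0$;
- five points with weights $\frac15,\frac35,\frac15$ on a three-vertex path, with $\nu_+=1$;
- the barycenter of $\Delta$, with $\nu_+=2$.

The graph is self-complementary, so the minimization problem has the same pattern for $\nu_-$. Hence the flow cuts $\Delta^\circ$ into 121 cells. Of these, 25, 50, 35, 10 and 1 have dimension 4, 3, 2, 1 and 0, respectively.

For weighted graphs, let $C$ belong to the Comtet class of [6], and take $A=\gamma\mathbf{ee}'-C$. The matrix $C$ may now be singular. However, each maximal clique gives a strict local solution by [6, Theorem 7], so Corollary 6 still applies. Every neighbourhood of any local minimizer of $f$ meets the basin of every maximal clique, including those of maximum weight.

These results give no lower bound on the volume of a cell, and hence no efficient algorithm for finding a maximum clique. For the iteration (1.3), we have covered only large shifts $\gamma$. Whether Corollary 6(c) holds for every $\gamma$ that makes the matrix positive remains open.
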